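# THE EXACT SMOOTHNESS THRESHOLD FOR AN AUGMENTED LAGRANGIAN METHOD FOR NON-LIPSCHITZ PROGRAMMING UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo, Lu, and Ye proposed an augmented Lagrangian (AL) method without multiplier safeguards for non-Lipschitz programs. They obtained Karush–Kuhn–Tucker (KKT) accumulation points under the relaxed constant positive linear dependence (RCPLD) condition and a basic qualification (BQ). We determine how smooth the constraints must be for RCPLD to be replaced by the weaker local error bound condition. Suppose that the objective is continuous, the iterates are bounded, the tolerances tend to zero, and BQ and error bounds hold at every accumulation point. Then KKT accumulation points are guaranteed for all constraints whose gradients have modulus of continuity $\omega$ if and only if $\omega(t)\sqrt{\log(1/t)}\to0$ as $t\downarrow0$. Thus Hölder continuous gradients suffice and continuous gradients do not. At the critical modulus, the failure occurs with the method's own inner solver: while minimizing a nonconstant linear function over a line segment described by quasinormal constraints, the method converges to the midpoint. We also show that the convergence theorem stated by those authors without BQ fails for nonlinear constraints.

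**Key words.** non-Lipschitz programming, augmented Lagrangian method, error bound, quasinormality

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

This paper concerns the problem

$$\min\ f(x)+\Phi(x)\quad\text{s.t.}\quad c(x)=0,\ d(x)\le0,\tag{1.1}$$

where the function $f$ and the mappings $c,d$ are continuously differentiable on $\mathbb R^n$. Throughout, $\Phi:\mathbb R^n\to\mathbb R$ is continuous but need not be locally Lipschitz. A typical example is $\Phi(x)=\sum_i|x_i|^q$ with $0<q<1$.

Chen, Guo, Lu, and Ye [7] solve (1.1) by an AL method with the classical multiplier update. Following Lu and Zhang [14], they secure feasibility by bounding the AL values and letting the penalty parameter outgrow the multipliers. An accumulation point is then a KKT point if it satisfies BQ and the RCPLD condition of [3]. Guo and Ye [10] later showed that, for local minimizers, quasinormality can take the place of RCPLD. Both conditions imply the local error bound (EB) condition; see the references in [10, section 1]. It is natural to ask whether the convergence theorem extends in the same way.

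Much is known about *safeguarded* AL methods, which keep the multiplier estimates in a bounded set. For smooth problems, their feasible accumulation points are KKT points under quasinormality [1]. Andreani et al. [2] identified EB as the weakest constraint qualification ensuring bounded dual sequences when the constraint gradients are locally Lipschitz. Kanzow and Krüger [11] treated composite objectives, and Birgin, De Marchi, and Mehlitz [4] allowed the safeguarding set to grow. For non-Lipschitz objectives, convergence under asymptotic regularity, which does not follow from EB, was proved in [8, 13].

Without safeguards, the multipliers may diverge under EB, so these boundedness arguments do not apply. A framework that includes the classical update is given in [5]. Kanzow and Steck [12] separated the two updates by an example with an infeasible accumulation point, a failure that the method of [7] excludes.

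We show that the answer for the method of [7] depends on the modulus of continuity $\omega$ of $\nabla c$ and $\nabla d$ through the condition

$$\lim_{t\downarrow0}\ \omega(t)\sqrt{\log(1/t)}=0.\tag{1.2}$$

To our knowledge, this threshold is new even for $\Phi=0$. Our contributions are the following.

- If (1.2) holds, the iterates are bounded, the tolerances tend to zero, and BQ and EB hold at all accumulation points, then these are KKT points (Theorem 3.1). Like RCPLD in [7], EB is imposed both on the full system and on the constraints kept in the subproblems.
- This statement is false for every modulus that violates (1.2) (Theorem 4.1).
- For the modulus $1/\sqrt{\log(1/t)}$, the whole sequence can converge to a quasinormal non-KKT point when the inner solver and initialization of [7] are used, whatever the remaining parameters are (Theorem 4.2). Faster penalty growth does not restore the guarantee for $C^1$ constraints (Corollary 4.1).
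- Even for polynomial constraints, it is not enough to impose EB at one accumulation point, and BQ cannot be dropped. The second example also contradicts [7, Theorem 3.2].

Section 2 introduces the qualification conditions, and section 3 proves convergence. Section 4 shows that (1.2) is necessary. Section 5 contains the two polynomial examples.

**1.1. Notation and terminology.** Norms are Euclidean, and $\nabla$ denotes the transposed Jacobian. The letter $C$ denotes constants independent of the iteration counters. We write $\partial$, $\partial^\infty$, $\mathcal N$, and $\delta_{\mathcal X}$ for the limiting subdifferential, horizon subdifferential, limiting normal cone, and indicator function [15]. Since $\Phi$ is continuous, $\partial\Phi$ and $\partial^\infty\Phi$ are outer semicontinuous. Moreover, if $x^k\to x$, $v^k\in\partial\Phi(x^k)$, and $\alpha_k\to\infty$, then every limit of $v^k/\alpha_k$ lies in $\partial^\infty\Phi(x)$ [15, Proposition 8.7].

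A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies $\omega(at)\le\max\{1,a\}\omega(t)$, and $t\le C\omega(t)$ on bounded intervals. A mapping $\psi$ is $C^{1,\omega}$ if $\|\nabla\psi(x)-\nabla\psi(x')\|\le C\omega(\|x-x'\|)$ on each bounded set. The critical modulus is
$$\omega_*(t):=(\max\{2,\log(1/t)\})^{-1/2}.$$

## 2. Qualification conditions.

As in [7], split the constraints into hard ones $g:=(c^{\mathbf h},d^{\mathbf h})$ and easy ones $g^{\mathbf e}:=(c^{\mathbf e},d^{\mathbf e})$. Let $\mathcal X$ be the set defined by the easy constraints, $\mathcal F$ the feasible set, and $r(x):=\|(c(x),[d(x)]_+)\|$. For $x\in\mathcal F$, put
$$\mathcal M(x):=\{\nabla c(x)\mu+\nabla d(x)\nu\mid \nu\ge0,\ \nu^Td(x)=0\}.$$
This is a polyhedral cone contained in $\mathcal N_{\mathcal F}(x)$ [15, Theorem 6.14]. The point $x$ is a *KKT point* if $0\in\nabla f(x)+\partial\Phi(x)+\mathcal M(x)$.

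**Definition 2.1.** *EB holds at $x^*\in\mathcal F$ if, for some $\kappa>0$, $\operatorname{dist}(x,\mathcal F)\le\kappa r(x)$ for all $x$ near $x^*$. EB for the easy system is defined in the same way. BQ holds at $x^*$ if $-\partial^\infty\Phi(x^*)\cap\mathcal N_{\mathcal F}(x^*)=\{0\}$. We call $x^*$ qualified if all three conditions hold.*

Recall also that $x^*\in\mathcal F$ is *quasinormal* if no nonzero $(\mu,\nu)$ has both of the following properties:

- $\nu\ge0$, $\nu^Td(x^*)=0$, and $\nabla c(x^*)\mu+\nabla d(x^*)\nu=0$;
- along some sequence $x\to x^*$, one has $\mu_ic_i(x)>0$ whenever $\mu_i\ne0$, and $d_i(x)>0$ whenever $\nu_i>0$.

The next lemma follows from standard calculus rules.

**Lemma 2.1.** *Let $x^*$ be qualified. There is $\kappa>0$ such that, for $x\in\mathcal X$ near $x^*$, each element of $\partial(\Phi+\delta_{\mathcal X})(x)$ has the form $v+\nabla g^{\mathbf e}(x)\beta$, where $v\in\partial\Phi(x)$, the components of $\beta$ belonging to inequalities are nonnegative, and*
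$$\beta^Tg^{\mathbf e}(x)=0,\qquad\|\beta\|\le\kappa\|\nabla g^{\mathbf e}(x)\beta\|.$$

*Proof.* A unit regular normal to $\mathcal X$ at $x$ is a regular subgradient of $\operatorname{dist}(\cdot,\mathcal X)$ [15, Example 8.53]. By EB, it is also a regular subgradient of $\kappa\|(c^{\mathbf e},[d^{\mathbf e}]_+)\|$. The chain rule [15, Theorem 10.6] represents it as $\nabla g^{\mathbf e}(x)\beta$ with $\beta$ as stated. By scaling and taking limits, this representation extends to $\mathcal N_{\mathcal X}(x)$.

In particular, $\mathcal N_{\mathcal X}(x^*)\subseteq\mathcal M(x^*)$. Hence $-\partial^\infty\Phi(x)\cap\mathcal N_{\mathcal X}(x)=\{0\}$ holds at $x^*$ by BQ, and nearby by outer semicontinuity. The sum rule [15, Corollary 10.9] completes the proof. ∎

## 3. Convergence of the augmented Lagrangian method under error bounds.

Write $\lambda^k=(\mu^k,\nu^k)$ and
$$\mathcal L_k(x):=f(x)+\Phi(x)+\frac{\|\mu^k+\rho_kc^{\mathbf h}(x)\|^2+\|[\nu^k+\rho_kd^{\mathbf h}(x)]_+\|^2-\|\lambda^k\|^2}{2\rho_k}.$$

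**Algorithm 3.1** (see [7]). The inputs are $x^{\rm feas}\in\mathcal F$, $x^0_{\rm init}\in\mathcal X$, $\lambda^0$ with $\nu^0\ge0$, $\rho_0>0$, $\gamma>1$, $\tau,\eta\in(0,1)$, tolerances $\epsilon_k\ge0$, and $\Upsilon\ge\max\{(f+\Phi)(x^{\rm feas}),\mathcal L_0(x^0_{\rm init})\}$. For $k=0,1,\dots$:

(1) Find $x^k\in\mathcal X$ with
$$\operatorname{dist}\big(0,\partial(\mathcal L_k+\delta_{\mathcal X})(x^k)\big)\le\epsilon_k,\qquad\mathcal L_k(x^k)\le\Upsilon.\tag{3.1}$$

(2) Put $\mu^{k+1}=\mu^k+\rho_kc^{\mathbf h}(x^k)$, $\nu^{k+1}=[\nu^k+\rho_kd^{\mathbf h}(x^k)]_+$, and
$$V_k=\max\big\{\|c^{\mathbf h}(x^k)\|,\ \|\min\{\nu^{k+1}/\rho_k,-d^{\mathbf h}(x^k)\}\|\big\}.$$

(3) Keep $\rho_{k+1}=\rho_k$ if $k>0$ and $V_k\le\eta V_{k-1}$. Otherwise put
$$\rho_{k+1}=\max\{\gamma\rho_k,\|\mu^{k+1}\|^{1+\tau},\|\nu^{k+1}\|^{1+\tau}\}.\tag{3.2}$$

Let $s_k:=\|\lambda^{k+1}-\lambda^k\|$. A componentwise check of step (2) gives
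$$r(x^k)\le2V_k,\qquad\rho_kV_k\le s_k,\qquad\rho_k\langle\lambda^{k+1},g(x^k)\rangle=\langle\lambda^{k+1},\lambda^{k+1}-\lambda^k\rangle.\tag{3.3}$$
Consequently,
$$D_k:=\|\lambda^{k+1}\|^2-\|\lambda^k\|^2=2\rho_k\langle\lambda^{k+1},g(x^k)\rangle-s_k^2\le4\|\lambda^{k+1}\|\rho_kV_k-s_k^2.\tag{3.4}$$

A *phase* is a maximal interval of indices on which $\rho_k$ is constant. Denote the phases by $P_0,P_1,\dots$ and their penalty parameters by $R_0,R_1,\dots$, so that $R_j\ge\gamma R_{j-1}$. Along a phase with its last index removed, $V_k$ decreases geometrically with ratio at most $\eta$.

When $\{\rho_k\}$ is unbounded, let $\Lambda_j$ be the largest of $1$, $\|\lambda^0\|$, and the norms $\|\lambda^{k+1}\|$ with $k\in P_0\cup\dots\cup P_j$. Then
$$\Lambda_j^2\le\Lambda_{j-1}^2+\sum_{k\in P_j}[D_k]_+.\tag{3.5}$$

We begin with a rough estimate that needs no qualification condition. Its starting point, $D_k\le C\rho_k$, also appears in [9].

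**Lemma 3.1.** *Let $\{x^k\}$ be bounded. If $\{\rho_k\}$ is bounded, then $\{\lambda^k\}$ is bounded and $s_k\to0$. Otherwise, $\Lambda_j\le C\sqrt{R_j}$. In both cases, $r(x^k)\to0$.*

*Proof.* If $\{\rho_k\}$ is bounded, then $\sum V_k<\infty$. Since $\|\lambda^{k+1}\|\le\|\lambda^k\|+\rho_kr(x^k)$, the multipliers are bounded. Summing (3.4) gives $\sum s_k^2<\infty$.

Suppose that $\{\rho_k\}$ is unbounded, and let $k\in P_j$. By (3.1),
$$D_k=2\rho_k\big(\mathcal L_k(x^k)-f(x^k)-\Phi(x^k)\big)\le CR_j.$$
Taking the geometric mean with (3.4) yields $[D_k]_+\le C\sqrt{R_j\Lambda_j\rho_kV_k}$. Since $\rho_kV_k\le2\Lambda_j$, geometric decrease gives $\sum_{k\in P_j}[D_k]_+\le C\Lambda_j\sqrt{R_j}$. Thus (3.5) implies $\Lambda_j\le\Lambda_{j-1}+C\sqrt{R_j}$, and summation proves the bound. The last assertion follows from (3.3). ∎

**Theorem 3.1.** *Let $\Phi$ be continuous, and let $c,d$ be $C^{1,\omega}$ for a modulus satisfying* (1.2). *Suppose that $\epsilon_k\to0$, that $\{x^k\}$ is bounded, and that all its accumulation points are qualified. Then*

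(i) $\|\lambda^{k+1}\|^2\le C\big(1+\log(\rho_k/\rho_0)\big)$;

(ii) *every accumulation point of $\{x^k\}$ is a KKT point of* (1.1).

*Proof.* Put $t_k=\rho_k^{-1/4}$ if $\{\rho_k\}$ is unbounded, and $t_k=\sqrt{s_k}+1/(k+1)$ otherwise. By Lemma 3.1, $t_k\to0$ and $s_k/\rho_k\le Ct_k^2$. With $E_k:=\|\lambda^{k+1}\|\omega(t_k)$, we obtain from (3.3) that
$$r(x^k)\le Ct_k^2,\qquad|\langle\lambda^{k+1},g(x^k)\rangle|\le CE_kt_k.\tag{3.6}$$

The set of accumulation points is compact. Hence EB and Lemma 2.1 apply at $x^k$, with uniform constants, for all large $k$. They give $\operatorname{dist}(x^k,\mathcal F)\le CV_k$ and
$$\nabla f(x^k)+v^k+w^k\to0,\qquad v^k\in\partial\Phi(x^k),\tag{3.7}$$
where
$$w^k=\nabla g(x^k)\lambda^{k+1}+\nabla g^{\mathbf e}(x^k)\beta^k,\qquad\|\beta^k\|\le C(\|w^k\|+\|\lambda^{k+1}\|).$$
The function $\langle\lambda^{k+1},g\rangle+\langle\beta^k,g^{\mathbf e}\rangle$ is nonpositive on $\mathcal F$. Expanding it at $x^k$ shows that, for any $z^k\in\mathcal F$ with $\|z^k-x^k\|=O(t_k)$,
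$$\langle\lambda^{k+1},g(x^k)\rangle+\langle w^k,z^k-x^k\rangle\le C\big(E_k+\|w^k\|\omega(t_k)\big)\|z^k-x^k\|.\tag{3.8}$$

We claim that, along any subsequence and for any $\alpha_k>0$,
$$x^k\to x^*,\quad w^k/\alpha_k\to w,\quad E_k/\alpha_k\to0\quad\Longrightarrow\quad w\in\mathcal M(x^*).\tag{3.9}$$
Let $u$ belong to the polar cone of $\mathcal M(x^*)$. Continuous differentiability and (3.6) give $r(x^k+t_ku)=o(t_k)$. By EB, there are feasible points $z^k=x^k+t_ku+o(t_k)$. Divide (3.8) by $\alpha_kt_k$ and use (3.6) to get $\langle w,u\rangle\le0$. Since $\mathcal M(x^*)$ is a closed convex cone, (3.9) follows.

Next we show that
$$\|w^k\|\le C(1+E_k).\tag{3.10}$$
If not, then $(1+E_k)/\|w^k\|\to0$ along a subsequence on which $x^k\to x^*$ and $w^k/\|w^k\|\to w$. By (3.9), the unit vector $w$ lies in $\mathcal N_{\mathcal F}(x^*)$. By (3.7), $-w\in\partial^\infty\Phi(x^*)$. This contradicts BQ.

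(i) If $\{\rho_k\}$ is bounded, Lemma 3.1 gives both (i) and $E_k\to0$. Suppose that it is unbounded. Taking for $z^k$ a projection of $x^k$ onto $\mathcal F$ in (3.8), and using (3.10), we find
$$\langle\lambda^{k+1},g(x^k)\rangle\le C(1+E_k)V_k.$$
Put $\omega_j=\omega(R_j^{-1/4})$, $B_j=C(1+\Lambda_j\omega_j)$, and $b_k=\rho_kV_k$. For large $j$, relations (3.3) and (3.4) give
$$D_k\le2B_jb_k-b_k^2,\qquad k\in P_j.$$
The last index of $P_j$ therefore contributes at most $B_j^2$ to (3.5). Any other index contributes only if $b_k<2B_j$, and these $b_k$ sum to at most $2B_j/(1-\eta)$. Hence
$$\Lambda_j^2\le\Lambda_{j-1}^2+C_1(1+\omega_j^2\Lambda_j^2)$$
for some constant $C_1$.

Since $R_j\ge\rho_0\gamma^j$, condition (1.2) gives $j\omega_j^2\to0$. So there is $j_0\ge1$ such that
$$\Big(1-\frac1{2j}\Big)\Lambda_j^2\le\Lambda_{j-1}^2+C_1,\qquad j>j_0.$$
With $A=\max\{2C_1,\Lambda_{j_0}^2\}$, induction yields $\Lambda_j^2\le Aj$ for $j\ge j_0$. This proves (i). It also gives $E_k^2\le Aj\omega_j^2\to0$ for $k\in P_j$.

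(ii) In both cases $E_k\to0$, so $\{w^k\}$ is bounded by (3.10). Given an accumulation point $x^*$, pass to a subsequence with $x^k\to x^*$ and $w^k\to w$. Then $w\in\mathcal M(x^*)$ by (3.9), and $-\nabla f(x^*)-w\in\partial\Phi(x^*)$ by (3.7). ∎

## 4. Necessity of condition (1.2).

We prescribe a run first and then interpolate the data, as is done for unconstrained methods in [6]. In this section, $\Phi=0$, $\mathcal X$ is a cube, and the hard constraints are equalities. We write $\chi$ for a $C^\infty$ function with values in $[0,1]$ that equals $1$ near the origin and is supported in the open unit ball.

**Lemma 4.1.** *Let $\mu^0=0$ and $0<s\le s_k=\|\mu^{k+1}-\mu^k\|\le2s$ for all $k$. Define $\rho_k$ by step* (3) *with $V_k=s_k/\rho_k$. There is a positive integer $\ell$, depending only on $\eta$, such that*
$$\rho_{k+\ell}\ge\gamma\rho_k,\qquad\log\rho_k\le C(k+1).$$

*Proof.* If a phase has at least $i\ge2$ elements, then $s\le2s\eta^{i-2}$. This bounds the length of the phases. Since $\|\mu^k\|\le2sk$, induction on (3.2) gives $\rho_k\le C\gamma^k(k+1)^2$. ∎

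Given such multipliers, any points $x^k\in\mathcal X$ satisfying (3.1) and
$$c^{\mathbf h}(x^k)=(\mu^{k+1}-\mu^k)/\rho_k\tag{4.1}$$
form a run of Algorithm 3.1.

**Lemma 4.2.** *Let $h_i$ be $C^\infty$ functions with disjoint supports such that $|h_i|+\|\nabla h_i\|\le A_i\to0$ and $\|\nabla^2h_i\|\le A_i/t_i$, where $t_i>0$. Then $h=\sum_ih_i$ is $C^1$, and $h,\nabla h$ vanish outside the union of the supports. If $A_i\le C\omega(t_i)$, then $h$ is $C^{1,\omega}$.*

*Proof.* The series and its gradient series converge uniformly. If $\|x-x'\|=t$ and $A_i\le C\omega(t_i)$, then
$$\|\nabla h_i(x)-\nabla h_i(x')\|\le2A_i\min\{1,t/t_i\}\le2C\omega(t).$$
At most two of these differences are nonzero. ∎

We now prove the converse of Theorem 3.1.

**Theorem 4.1.** *Let $\omega$ be a modulus violating* (1.2), *and fix any $\rho_0,\gamma,\tau,\eta$. There is a problem in $\mathbb R^4$ with $f\in C^\infty$, $\Phi=0$, and $C^{1,\omega}$ constraints such that all feasible points are qualified and some bounded run of Algorithm* 3.1 *with $\epsilon_k\equiv0$ has a non-KKT accumulation point.*

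*Proof.* Let $a_k=(1-(-1)^k)/2$ and $\mu^k=(a_k,\sqrt k)$, and take $\rho_k$ from Lemma 4.1.

There are $t_i\downarrow0$ for which $\omega(t_i)\sqrt{\log(1/t_i)}$ is bounded away from zero. If $k$ is the last index with $1/\rho_k\ge t_i$, then $\log(1/t_i)<\log\rho_{k+1}\le C(k+1)$. Hence
$$(k+1)^{-1/2}\le C\omega(1/\rho_k)$$
on an infinite index set $\mathcal K$. We thin $\mathcal K$ so that along it $\rho_k\ge1$ and $\rho_k$ at least doubles at each step.

Write $x=(u,y,\xi,\zeta)$. Define $x^k$ by $u_k=0$ for $k\in\mathcal K$, $u_k=1$ otherwise, and
$$y_k=\frac{(-1)^k}{\rho_k},\qquad\xi_k=(-1)^k(\sqrt{k+1}-\sqrt k),\qquad\zeta_k=a_{k+1}+\sqrt{k+1}\,\xi_k.$$
This sequence is bounded. Put
$$h(u,y)=\sum_{k\in\mathcal K}\frac u{\sqrt{k+1}}\,\chi\big(4\rho_k(u,y-y_k)\big).$$
The supports are disjoint and avoid the lines $y=0$ and $u=1$. By Lemma 4.2, $h$ is $C^{1,\omega}$. Also put
$$f_0(\xi,\zeta)=\sum_{k\ge0}y_k\big[\zeta-\zeta_k-\sqrt{k+1}(\xi-\xi_k)\big]\,\chi\Big(\frac{(\xi-\xi_k,\zeta-\zeta_k)}{\varepsilon(k+1)^{-3/2}}\Big).$$
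Since $|\xi_k|-|\xi_{k+1}|\ge\frac14(k+2)^{-3/2}$, these supports are disjoint for small $\varepsilon>0$. Since $y_k$ decays geometrically, $f_0$ is $C^\infty$.

The problem data are
$$f=\tfrac12(u-1)^2-\zeta y+f_0(\xi,\zeta),\qquad c^{\mathbf h}=\big(y,\ \xi y+h(u,y)\big).$$
At $x^k$ we have
$$h=\partial_yh=0,\qquad\sqrt{k+1}\,\partial_uh=1-u_k,\qquad\nabla f_0=(-\sqrt{k+1}\,y_k,\ y_k).$$
Substitution gives (4.1) and $\nabla\mathcal L_k(x^k)=\nabla f(x^k)+\nabla c^{\mathbf h}(x^k)\mu^{k+1}=0$.

The values $\mathcal L_k(x^k)=f(x^k)+D_k/(2\rho_k)$ are bounded. Thus (3.1) holds with $\mathcal X=[-B,B]^4$ and $x^{\rm feas}=(-B,0,0,0)$ for large $B$. Since $\mathcal F=\mathcal X\cap\{y=0\}$ and $y$ is itself a constraint function, all feasible points are qualified.

An accumulation point along $\mathcal K$ has $u=y=0$. There $\partial_uf=-1$, while every active constraint gradient has zero $u$-component. It is therefore not a KKT point. ∎

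**4.1. An example generated by the nonmonotone proximal gradient method.** The preceding proof chooses freely among stationary points. We now remove this freedom by using the nonmonotone proximal gradient (NPG) method of [7, Algorithm 3.2].

Its parameters are $\sigma\in(0,1)$, $\theta>1$, $0<L_{\min}<L_{\max}$, and an integer $M\ge0$. When $\Phi=0$, it tries the projections $z$ of $z^j-\nabla\mathcal L_k(z^j)/L$ onto $\mathcal X$ for $L=L_j^0,\theta L_j^0,\dots$. The next iterate $z^{j+1}$ is the first trial point with
$$\mathcal L_k(z)\le\max_{[j-M]_+\le i\le j}\mathcal L_k(z^i)-\frac\sigma2\|z-z^j\|^2.\tag{4.2}$$
Here $L_0^0\in[L_{\min},L_{\max}]$ is fixed. For $j\ge1$, $L_j^0$ is the Barzilai–Borwein quotient
$$\frac{\langle\nabla\mathcal L_k(z^j)-\nabla\mathcal L_k(z^{j-1}),\,z^j-z^{j-1}\rangle}{\|z^j-z^{j-1}\|^2},$$
truncated to $[L_{\min},L_{\max}]$. The method stops once (3.1) holds. For $k\ge1$, it starts from $x^{\rm feas}$ if $\mathcal L_k(x^{k-1})>\Upsilon$, and from $x^{k-1}$ otherwise. As in the experiments of [7] with equality constraints, we take
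$$\mu^0=0,\qquad x^0_{\rm init}=x^{\rm feas},\qquad\Upsilon=f(x^{\rm feas}).\tag{4.3}$$
In [7], termination of the inner loop is proved for locally Lipschitz gradients. Our example lies outside that class, and we verify termination directly.

**Theorem 4.2.** *Use the NPG method with initialization* (4.3), *any bounded tolerance sequence, and any values of the remaining parameters. There is a problem in $\mathbb R^3$, with linear $f$, $\Phi=0$, $C^{1,\omega_*}$ constraints, and a feasible point $x^{\rm feas}$, such that the following hold:*

(i) *$\mathcal F$ is a line segment on which $f$ is nonconstant, and all its points are qualified and quasinormal.*

(ii) *Each inner loop stops after two accepted steps, with $\nabla\mathcal L_k(x^k)=0$ and $\nabla^2\mathcal L_k(x^k)\succ0$.*

(iii) *$x^k$ converges to the midpoint of $\mathcal F$, which is not a KKT point.*

*Proof.* Let $\ell$ be as in Lemma 4.1, and choose a multiple $N$ of $4\ell$ with $\gamma^{N/\ell}\ge6\theta$. Set
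$$a_k=\Big(\cos\frac{2\pi k}N,\ \sin\frac{2\pi k}N\Big),\qquad s=\|a_1-a_0\|,\qquad\delta=\min\Big\{\frac s2,\frac{\sqrt{\theta-1}}{2\theta}\Big\}.$$
Then $\delta^2\le\min\{1/16,1/(4\theta)\}$.

Substituting $bx$ for $x$ in the problem has the same effect as dividing $L_{\min},L_{\max},L_0^0,\sigma$ by $b^2$ and $\epsilon_k$ by $b$. We may therefore assume that
$$L_{\max}<\rho_0,\qquad9\sigma\le\delta^2\rho_0,\qquad\epsilon_k\le1/\theta.\tag{4.4}$$

*Step 1: The intended run.* Write $x=(u,y)\in\mathbb R\times\mathbb R^2$ and take
$$f=\delta u+a_0^Ty,\qquad c^{\mathbf h}=(y,h(x)),\qquad x^{\rm feas}=0.$$
The function $h\ge0$, constructed below, will vanish together with its gradient on the axis $y=0$. Prescribe $m_k=\delta\sqrt k$ and $\mu^k=(a_k-a_0,m_k)$, take $\rho_k$ from Lemma 4.1, and put
$$x^k=\rho_k^{-1}(-2\delta,\ a_{k+1}-a_k).$$
Then $\rho_k\mathcal L_k=Q_k+H_k$, where
$$Q_k=\rho_k(\delta u+a_k^Ty)+\tfrac12\rho_k^2\|y\|^2,\qquad H_k=\tfrac12\big[(m_k+\rho_kh)^2-m_k^2\big]\ge0.$$
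Note that $Q_k(x^k)=-2\delta^2$.

Before projection, the trial points from the origin are $z_k(T)=-T(\delta,a_k)/\rho_k$ with $T=\rho_k/(\theta^iL_0^0)$, $i\ge0$. They satisfy
$$Q_k(z_k(T))=T^2/2-(1+\delta^2)T>-1.\tag{4.5}$$
The first trial value of $T$ exceeds $1$. Let $T_k$ be the trial value in $(1/\theta,1]$, and put $\hat z^k=z_k(T_k)$.

Suppose that $z^0=0$, $z^1=\hat z^k$, and $\nabla\mathcal L_k(\hat z^k)=L(\hat z^k-x^k)$. Then $L_1^0=L_1^0(L)$ depends continuously on $L$. The function $\log_\theta(L/L_1^0(L))$ is positive on $[\rho_k,\ \rho_k\theta L_{\max}/L_{\min}]$, and its endpoint values differ by at least $1$. Choose $\hat L_k$ in this interval at which it is an integer.

We mark the following points of iteration $k$ and prescribe data there:

- (a) at $z_k(T)$, for each trial value $T\in(1,3)$: $H_k=1$ and $\nabla H_k=0$;
- (b) at $\hat z^k$: $\rho_k\mathcal L_k=-\delta^2$ and $\nabla\mathcal L_k=\hat L_k(\hat z^k-x^k)$;
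- (c) at $x^k$: $H_k=\delta^2/2$ and $\nabla\mathcal L_k=0$.

By (4.5), $-1<Q_k(\hat z^k)<-1/(2\theta)$. Also, all these points have norm at most $C/\rho_k$. So at each marked point $\bar x$ the prescription has the form
$$H_k(\bar x)=e\in[\delta^2/2,1],\qquad\nabla H_k(\bar x)=\rho_kG,\qquad\|G\|\le C.\tag{4.6}$$

*Step 2: Construction of $h$.* The vectors $-a_k$ have arguments that are even multiples of $\pi/N$. The vectors $a_{k+1}-a_k$ have arguments that are odd multiples, since $4$ divides $N$.

If the $y$-components of two distinct marked points lie on the same ray, their iteration indices are therefore congruent modulo $N$. The ratio of the larger norm to the smaller is at least $\theta$ if the indices are equal, and at least $\gamma^{N/\ell}/(3\theta)\ge2$ otherwise. Hence the $y$-components of any two distinct marked points satisfy
$$\|y-y'\|\ge C^{-1}\max\{\|y\|,\|y'\|\}.$$
Moreover, $\rho_k\|y\|\ge\min\{1/\theta,s\}$ at the points of iteration $k$. Thus, for small $\varepsilon>0$, the balls of radius $\varepsilon/\rho_k$ around the marked points are disjoint and avoid the axis.

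For a marked point $\bar x$ with data (4.6), put $\bar m=\sqrt{m_k^2+2e}\ge\delta\sqrt{k+1}$ and
$$h_{\bar x}(x)=\frac{\chi(\xi/\varepsilon)}{\rho_k}\Big(\bar m-m_k+\frac{G^T\xi+\|\xi\|^2}{\bar m}\Big),\qquad\xi=\rho_k(x-\bar x).$$
Since $e/\bar m\le\bar m-m_k\le2e/\bar m$, these functions are all nonnegative when $\varepsilon$ is small. They satisfy the bounds of Lemma 4.2 with $t_i=1/\rho_k$ and
$$A_i=C(k+1)^{-1/2}\le C\omega_*(1/\rho_k),$$
where the inequality comes from Lemma 4.1. Their sum $h$ is thus $C^{1,\omega_*}$, and it realizes (4.6).

At $x^k$ we have $\bar m=m_{k+1}$, so (4.1) holds. Furthermore, $\nabla^2Q_k\succeq0$ and $\nabla^2H_k(x^k)\succeq2\rho_k^2I$, so $\nabla^2\mathcal L_k(x^k)\succ0$.

The gradients of $\mathcal L_k$ at $0$ and $\hat z^k$ are uniformly bounded. We can therefore choose $\mathcal X=[-B,B]^3$ so that all trial points from $0$ and $\hat z^k$ lie in its interior.

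*Step 3: Verification of the run.* Assume inductively that iteration $k$ has the prescribed $\mu^k,\rho_k$ and starts from $0$, where $\mathcal L_k=0$.

Trial points with $T>1$ have $\mathcal L_k>0$ and are rejected. This follows from (4.5) if $T\ge3$, and from (4.5) and (a) if $1<T<3$. The point $\hat z^k$ is accepted by (b) and (4.4), since $\rho_k\|\hat z^k\|\le2$.

By the choice of $\hat L_k$, the next trial points are $\hat z^k+t(x^k-\hat z^k)$ with $t=\theta^i,\dots,\theta,1$ for some $i\ge1$. Along this line, $Q_k$ is a quadratic $q(t)$ with $q(0)<0$, $q(1)=-2\delta^2$, and leading coefficient
$$A=\tfrac12\|a_{k+1}-(1-T_k)a_k\|^2\ge\tfrac12T_k^2\ge\frac1{2\theta^2}.$$
For $t\ge\theta$,
$$q(t)=(1-t)q(0)+tq(1)+At(t-1)>t\Big(\frac{\theta-1}{2\theta^2}-2\delta^2\Big)\ge0,$$
so these trial points are rejected. At $t=1$, we have $\rho_k\mathcal L_k(x^k)=-3\delta^2/2$ and $\rho_k\|x^k-\hat z^k\|\le3$. By (4.4), the point $x^k$ passes (4.2) for every $M$.

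The gradient norms at $0$ and $\hat z^k$ exceed $1/\theta$, so the inner loop stops exactly at $x^k$. Finally, $a_{k+1}^T(a_{k+1}-a_k)=s^2/2$ and $\rho_{k+1}\ge\rho_k$ give
$$\mathcal L_{k+1}(x^k)\ge\rho_k^{-1}(s^2-2\delta^2)>0=\Upsilon.$$
The next inner loop therefore starts from $0$. This completes the induction and proves (ii).

The feasible set is $[-B,B]\times\{0\}$, and $x^k\to0$. At the origin, $\partial_uf=\delta$ and $\partial_uc^{\mathbf h}=0$, which proves (iii).

*Step 4: Qualification conditions.* All feasible points are qualified, because the affine constraints alone define $\mathcal F$. To obtain quasinormality, replace $c^{\mathbf h}$ by $Oc^{\mathbf h}$, where $O$ is orthogonal with last column $(1,1,1)^T/\sqrt3$. This rotates the multipliers and leaves $x^k$ and $\rho_k$ unchanged.

At a feasible point, a vanishing combination of active gradients must now have $\nu=0$ and $\mu$ parallel to $(1,1,1)$. If the components of $Oc^{\mathbf h}(x)$ all have the same strict sign, then $h(x)\ne0$ and
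$$\|y\|\le\|Oc^{\mathbf h}(x)\|\le\Big|\sum_i(Oc^{\mathbf h}(x))_i\Big|=\sqrt3\,|h(x)|.$$
This is impossible near $\mathcal F$, where $|h(x)|\le\|y\|/2$. Hence (i) holds. ∎

Letting the penalty outgrow the multipliers even faster does not remove the obstruction.

**Corollary 4.1.** *Replace the right-hand side of* (3.2) *by any function of $(k,\rho_k,\|\mu^{k+1}\|)$ that is at least $\gamma\rho_k$. Then Theorem* 4.2 *remains true with $C^1$ in place of $C^{1,\omega_*}$.*

*Proof.* The inequality $\rho_{k+\ell}\ge\gamma\rho_k$ is unaffected. The upper bound on $\rho_k$ was used only to identify the modulus of $\nabla h$. ∎

By [1], the standard safeguarded AL method with tolerances tending to zero cannot accumulate at the midpoint in any of these examples.

## 5. The qualification assumptions in Theorem 3.1.

The first example shows that it is not enough to assume that the accumulation point under consideration is qualified.

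**Example 5.1.** In one variable, let
$$f(u)=-u,\qquad\Phi=0,\qquad d^{\mathbf h}(u)=\psi(u):=u^2(u-1)^3,\qquad\mathcal X=[-1,B].$$
Take $x^{\rm feas}=-1$, so that $\Upsilon\ge1$, and choose $B>1$ with $\rho_0\psi(B)\psi'(B)>1$. We have
$$\mathcal L_k'(u)=-1+[\nu^k+\rho_k\psi(u)]_+\psi'(u).$$

A step of type A takes for $x^k$ a minimizer of $\mathcal L_k$ on $[1,B]$. This point is interior, and $\mathcal L_k(x^k)\le-1$. A step of type B takes a zero of $\mathcal L_k'$ in $[-1/\nu^k,0]$. We use type B if the preceding step had type A, $\nu^k\ge1$, and such a zero exists. Otherwise we use type A. Points of type B are feasible, so they have $\mathcal L_k\le f\le1$. Thus (3.1) holds with $\epsilon_k=0$.

There are infinitely many steps of type A, and along them $x^k\to1$ by Lemma 3.1. Consequently, along these steps,
$$\nu^{k+1}=1/\psi'(x^k)\to\infty,\qquad\rho_k\le\nu^{k+1}/\psi(x^k)\le C(\nu^{k+1})^{5/2}.$$
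By (3.2), $\rho_{k+1}$ obeys a bound of the same form. It follows that $\mathcal L_{k+1}'(-1/\nu^{k+1})\to1$, whereas $\mathcal L_{k+1}'(0)=-1$. So steps of type B occur infinitely often, and their iterates tend to $0$.

The point $0$ is interior to $\mathcal F=[-1,1]$ and hence qualified. It is not a KKT point, since $\psi'(0)=0$.

The second example shows that BQ cannot be omitted.

**Example 5.2.** For $x=(u,y,z)$, let
$$f=-u,\qquad\Phi=|y|^{1/2}+|z|^{1/2},\qquad c^{\mathbf h}=z+y(u^2-y).$$
Prescribe $\mu^k=k$, take $\rho_k$ from Lemma 4.1, and set
$$t_k=(2k+2)^{-1/3},\qquad e_k=\frac1{\rho_kt_k^2},\qquad x^k=\Big(\sqrt{t_k^2+e_k},\ t_k^2,\ 0\Big).$$
Then (4.1) holds. Since the subdifferential of $|\cdot|^{1/2}$ at $0$ is $\mathbb R$,
$$\Big(\sqrt{1+e_k/t_k^2}-1,\ (k+1)e_k,\ 0\Big)\in\partial\mathcal L_k(x^k).$$
Let $\epsilon_k$ be the norm of this vector. It tends to zero because $\rho_k$ grows geometrically. The values $\mathcal L_k(x^k)$ are bounded, so (3.1) holds with $\mathcal X=[-B,B]^3$ and $x^{\rm feas}=(-B,0,0)$ for large $B$.

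The iterates converge to the origin, where $\nabla c^{\mathbf h}=(0,0,1)$ and hence EB holds. The origin is not a KKT point, because every vector in $\nabla f(0)+\partial\Phi(0)+\mathcal M(0)$ has $u$-component $-1$.

*Remark.* For separable $\Phi$ and a box $\mathcal X$, [7, Theorem 3.2] replaces BQ by RCPLD for the system obtained by fixing the non-Lipschitz coordinates, provided that their subdifferentials equal $\mathbb R$. In Example 5.2, that system consists of $c^{\mathbf h}(u,0,0)\equiv0$ and inactive bounds, so all hypotheses of that theorem hold. Its conclusion therefore fails as stated. The proof needs the rank conditions at the iterates, which need not lie in the slice $y=z=0$. This difficulty does not arise for affine constraints.
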